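# Price functions for mixed-integer recourse: an exact calculus, and the impossibility of rules of bounded arity

Claude

*Autonomous unpublished manuscript*

## Abstract

The value function of a pure integer program can be built from linear functions by nonnegative combinations, maxima and round-ups. We determine what becomes of this fact for mixed-integer recourse with rational data. One further rule, taking the root of a Chvátal inequality, generates exactly the finite-valued compositions of mixed-integer value functions with rational linear maps. With $n$ integer variables, the roots need at most $2^n$ arguments and a number of round-ups depending on $n$ alone. This gives a finite L-shaped method for finitely many scenarios and a bounded first stage. We then prove that exponentially many arguments are unavoidable. For each $n\ge3$ there is a program with $n$ integer variables and one continuous variable for which no optimal price function can be composed from linear functions by nondecreasing, subadditive, lower semicontinuous operations of at most $2^{n-2}$ arguments. On the same program, cuts derived from at most $2^{n-1}+1$ inequalities at a time, including all intersection cuts, do not converge finitely.

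*Keywords:* Stochastic programming; Mixed-integer programming; Value function; Subadditive duality; Cutting planes

## 1. Introduction

Decomposition of a two-stage stochastic program replaces the cost of recourse by lower bounds obtained from dual solutions. When the recourse is integer, these dual solutions are nonlinear price functions, and Carøe and Tind [1] extended the L-shaped method to them. Their cutting plane version rests on a theorem of Blair and Jeroslow [2], by which three elementary rules generate the value function of every rational pure integer program. Each round-up in a price function costs one integer variable in the master problem. They therefore proposed to look at simpler price functions, such as separable ones or those with one level of round-ups.

Recourse models usually contain continuous variables too, and then the theorem of Blair and Jeroslow fails. Several substitutes are known. Blair and Jeroslow [3] characterized programs with a premultiplied right-hand side by means of infimal convolution, which is itself an optimization over vectors. Blair [4] gave a closed formula for every value function, but not every such formula is a value function. Basu et al. [5] described mixed-integer representable *sets* by Chvátal inequalities. Price functions from branch-and-bound [6] make the master problem disjunctive, and generator functions [7] are evaluated by solving mixed-integer programs. The natural question is whether a few more rules, perhaps of the kind used for multi-row cuts, would complete the list of Blair and Jeroslow.

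We answer this question in two parts.

* One more *family* of rules suffices, and it is exact (Theorems 3.4 and 3.5). It has a closed form, and every resulting cut enters the master problem as a mixed-integer linear system whose size depends only on the number $n$ of integer recourse variables.
* No pointwise rules with a bounded number of arguments suffice (Corollary 5.3). Among nondecreasing, subadditive, lower semicontinuous operations, the number of arguments required lies between $2^{n-2}+1$ and $2^n$ for $n\ge3$ (Theorems 3.4 and 5.2). For formulas whose linear parts are nonnegative, the new rule also needs at least $n-1$ levels of round-ups (Theorem 5.4).

The first part combines classical tools, and its idea of eliminating the continuous variables first is already in [2,5]. The second part is our main result. It descends from the example of Cook et al. [8], for which split cuts do not converge finitely. That example was extended to $t$-branch split cuts and to lattice cuts of dimension below $n$ [9,10]. Finite convergence of disjunctive cuts is governed by integral lattice-free polyhedra [11,12], and a threshold of $2^{n-1}$ facets occurs in the approximation of corner polyhedra [13]. Those results restrict the disjunctions that may be used. Here every consequence of integrality is allowed, and only the number of inequalities or functions combined in one step is restricted. In particular, exact use of all corner polyhedra, round after round, already fails to converge finitely with three integer variables and one continuous variable (Theorem 4.2).

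Section 2 states the problem and the facts we need from integer programming. Section 3 gives the calculus and the L-shaped method. Section 4 introduces the hard program and treats cutting planes, and Section 5 proves the lower bounds for price functions. Section 6 lists what remains open.

## 2. Two-stage stochastic programs with mixed-integer recourse

We study the problem

$$\min\Big\{cx+\sum_{j=1}^r p^j\,\Phi(h^j-T^jx)\ \Big|\ x\in X\Big\},\tag{2.1}$$

where the second stage value function is

$$\Phi(d)=\inf\{qy+gz\mid Wy+Vz\ge d,\ y\in\mathbb Z^n_+,\ z\in\mathbb R^{n'}_+\},\qquad d\in\mathbb R^m.\tag{2.2}$$

The data $W,V,q,g$ are rational and $n\ge1$. We write $e$ for the vector of ones and $e_i$ for the $i$th unit vector. Two assumptions are used.

**(A1)** There are finitely many scenarios, with probabilities $p^j>0$. The set $X$ is a bounded polyhedron, possibly with integrality restrictions.

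**(A2)** There is a $\pi\ge0$ with $\pi W\le q$ and $\pi V\le g$.

Assumption (A2) gives $\Phi(d)\ge\pi d$ and $\Phi(0)=0$. The second stage may be infeasible, and its variables need not be bounded. A *price function* is a nondecreasing function $F\le\Phi$ with $F(0)=0$. It is *optimal at* $d$ if $F(d)=\Phi(d)$.

**Definition 2.1.** The *Gomory functions* on $\mathbb R^m$ form the smallest class that (i) contains the rational linear functions and is closed under (ii) nonnegative rational combinations, (iii) $F\mapsto\lceil F\rceil$, and (iv) maxima of two functions.

We need a notation for nondecreasing Chvátal functions that shows their round-ups.

**Definition 2.2.** A *rounding circuit* with $k$ arguments is a function $G=\sum_{i=1}^S\mu_iH_i$, where

$$H_i(u)=\lceil u_i\rceil\quad(i\le k),\qquad H_i=\Big\lceil\sum_{j<i}\mu_{ij}H_j\Big\rceil\quad(k<i\le S),$$

and all coefficients are nonnegative rationals. The round-ups $H_1,\dots,H_k$ have *level* 1. The level of a later $H_i$ is one more than the largest level of an $H_j$ with $\mu_{ij}>0$. Deleting all round-ups turns $G$ into a linear function $\lambda u$, its *carrier*. We discard arguments on which $G$ does not depend, so that $\lambda>0$.

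A rounding circuit is nondecreasing, subadditive and lower semicontinuous. It satisfies $G(0)=0$, $G(u)=G(\lceil u\rceil)$, and $\lambda u\le G(u)\le\lambda u+\mathrm{const}$. Moreover, $G(u)\le0$ holds exactly when there is a $w\in\mathbb Z^S$ with

$$w_i\ge u_i\ \ (i\le k),\qquad w_i\ge\sum_{j<i}\mu_{ij}w_j\ \ (i>k),\qquad\sum_i\mu_iw_i\le0.\tag{2.3}$$

**Theorem 2.3.** (a) (Doignon [14].) *If finitely many convex sets in $\mathbb R^n$ have no common integer point, then some $2^n$ or fewer of them have none.*

(b) (Cook, Coullard and Turán [15]; see [16, Theorem 23.3].) *There is a number $t(n)$ such that the $t(n)$th Chvátal closure of every rational polyhedron in $\mathbb R^n$ without integer points is empty.*

Put $s(n)=(n+1)^{t(n)+1}$. The next statement is the consistency test of [2], with bounds added.

**Proposition 2.4.** *Let $B$ be an integer matrix with $n$ columns. There are finitely many row sets $I_l$ and rounding circuits $G_l$ such that, for every real $u$, the system $By\ge u$ has an integer solution if and only if $G_l(u_{I_l})\le0$ for all $l$. Each $G_l$ has at most $2^n$ arguments, $t(n)+1$ levels and $s(n)$ round-ups.*

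**Proof.** By Theorem 2.3(a) we may treat each subsystem of at most $2^n$ rows separately. Replace $u$ by $\lceil u\rceil$. The Chvátal closure is obtained by adding the inequalities $\mu By\ge\lceil\mu u\rceil$, where $\mu\ne0$ has entries in $[0,1)$, is supported on linearly independent rows, and makes $\mu B$ integral. To see this, take a basic optimal dual solution for an arbitrary cut and subtract its integer part. These multipliers form a finite set that does not depend on $u$, and each has at most $n$ nonzero entries.

After $t(n)$ rounds we have a system $B'y\ge H(u)$, whose right-hand sides are round-ups of level at most $t(n)+1$. By Theorem 2.3(b), it has a real solution exactly when $By\ge u$ has an integer one. By Farkas' Lemma this means that $\mu H(u)\le0$ for every extreme ray $\mu$ of $\{\mu\ge0\mid\mu B'=0\}$. Such a ray has at most $n+1$ nonzero entries. Hence the circuit $\mu H$ uses at most $(n+1)(1+n+\dots+n^{t(n)})\le s(n)$ round-ups. □

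## 3. Root functions and generalized L-shaped decomposition

**Definition 3.1.** Let $G$ be a rounding circuit with $k$ arguments and let $a\in\mathbb Q^k_+$, $a\ne0$. The *root* of $G$ in direction $a$ is

$$R(u)=\min\{\theta\in\mathbb R\mid G(u-\theta a)\le0\}.$$

The class $\mathscr R^m$ is the smallest class of functions on $\mathbb R^m$ that satisfies (i)–(iv) of Definition 2.1 and the rule

(v) if $F_1,\dots,F_k$ are in the class and $R$ is a root with $k$ arguments, then $R(F_1,\dots,F_k)$ is in the class.

**Proposition 3.2.** *A root is finite, nondecreasing, subadditive and lower semicontinuous, and $R(0)=0$. Choose a positive integer $N$ such that the carriers of all $H_i$ are integral at $Na$, and put $\kappa=N\lambda a$. Then*

$$R(u)=\min_{i,\rho}\Big\{\theta_{i\rho}+N\Big\lceil\frac{G(u-\theta_{i\rho}a)}{\kappa}\Big\rceil\Big\},\qquad\theta_{i\rho}=\frac{u_i-\rho}{a_i},\tag{3.1}$$

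*where $i$ ranges over the indices with $a_i>0$ and $\rho=0,\dots,Na_i-1$.*

**Proof.** We have $\lambda a>0$, and $G$ stays within a constant of its carrier. So the admissible $\theta$ form a closed half-line, which is $[0,\infty)$ for $u=0$. The epigraph of $R$ is the closed set $\{G(u-\theta a)\le0\}$. Monotonicity and subadditivity are inherited from $G$.

At $\theta=R(u)$, some $u_i-\theta a_i$ with $a_i>0$ is an integer, since otherwise $\theta$ could be decreased without changing $G$. Thus $R(u)=\theta_{i\rho}+Nj$ for some $i$, $\rho$ and integer $j$. Induction over the round-ups gives $G(u+Na)=G(u)+\kappa$. Hence $\theta_{i\rho}+Nj$ is admissible exactly when $j\ge G(u-\theta_{i\rho}a)/\kappa$. □

Formula (3.1) resembles Blair's formulas [4], but it is subadditive for every choice of $G$ and $a$.

**Example 3.3.** For $G(u)=\lceil u_1\rceil+\lceil u_2\rceil$ and $a=(1,1)$,

$$R(u)=\min\{u_1+\lceil(u_2-u_1)/2\rceil,\ u_2+\lceil(u_1-u_2)/2\rceil\}.$$

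In particular $R(2d,0)=\min\{2d-\lfloor d\rfloor,\lceil d\rceil\}$, which is a mixed-integer rounding function.

**Theorem 3.4.** *Suppose $\Phi(0)>-\infty$, as is the case under* (A2). *There are finitely many rounding circuits $G_l$, $l\in\mathcal F$, roots $R_l$, $l\in\mathcal O$, and nonnegative rational matrices $P_l$ such that for every $d\in\mathbb R^m$:*

(i) *$\Phi(d)<\infty$ if and only if $G_l(P_ld)\le0$ for all $l\in\mathcal F$.*

(ii) *In that case the infimum in* (2.2) *is attained, and $\Phi(d)=\max_{l\in\mathcal O}R_l(P_ld)$.*

*All circuits involved have at most $2^n$ arguments, $t(n)+1$ levels and $s(n)$ round-ups.*

**Proof.** Add $-qy-gz\ge-\theta$ to the constraints of (2.2), and include the sign restrictions as rows. Eliminate $z$ by the Fourier–Motzkin method. After scaling, the result is

$$By\ge Pd-\theta a,$$

with $B$ integral and $P\ge0$, $a\ge0$ rational. Apply Proposition 2.4, and let $P_l$ and $a^l$ consist of the rows $I_l$ of $P$ and $a$. A second stage solution of cost at most $\theta$ exists exactly when $G_l(P_ld-\theta a^l)\le0$ for all $l$.

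If $a^l=0$, this condition does not involve $\theta$, and we put $l$ in $\mathcal F$. Otherwise it reads $\theta\ge R_l(P_ld)$, where $R_l$ is the root of $G_l$ in direction $a^l$, and we put $l$ in $\mathcal O$. The set $\mathcal O$ is nonempty, because $d=0$ is feasible and $\Phi(0)>-\infty$. Both assertions follow. □

Each $R_l(P_l\,\cdot)$ is thus a subadditive price function, and at every feasible $d$ one of them is optimal.

Let $\mathscr V^m$ be the class of finite-valued functions $d\mapsto\Phi(Cd)$ on $\mathbb R^m$, where $\Phi$ is any function of the form (2.2) and $C$ is a rational matrix. This is the premultiplied form of [3]. It covers equality constraints, and it is the form in which the first stage variables enter (2.1).

**Theorem 3.5.** $\mathscr R^m=\mathscr V^m$ *for every $m$.*

**Proof.** Theorem 3.4 gives $\mathscr V^m\subseteq\mathscr R^m$.

For the converse, call $F$ representable if some homogeneous rational system of linear inequalities in $d$, $\theta$ and auxiliary integer and continuous variables is solvable exactly when $\theta\ge F(d)$. Linear functions are representable. Given systems for $\theta_i\ge F_i(d)$, rules (ii)–(v) are represented by adding, respectively:

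* $\theta\ge\alpha_1\theta_1+\alpha_2\theta_2$;
* $\theta\ge w\ge\theta_1$ with $w$ integer;
* $\theta\ge\theta_1$ and $\theta\ge\theta_2$;
* the system (2.3) with $u_i=\theta_i-\theta a_i$.

So every $F\in\mathscr R^m$ is representable. Minimize $\theta$, move the terms in $d$ to the right-hand side, and write each free variable as a difference of nonnegative ones. This shows $F\in\mathscr V^m$. □

Theorem 3.4 supplies the cuts for an L-shaped method. Its master problem minimizes $cx+\sum_jp^j\theta^j$ over $x\in X$, subject to the cuts found so far.

**Algorithm 1**

*Step 0:* Start with the cuts $\theta^j\ge\pi(h^j-T^jx)$, $j=1,\dots,r$.

*Step 1:* Solve the master problem. If it is infeasible, so is (2.1); stop.

*Step 2:* For each $j$, add one of the constraints

$$G_l(P_l(h^j-T^jx))\le0\quad(l\in\mathcal F),\qquad\theta^j\ge R_l(P_l(h^j-T^jx))\quad(l\in\mathcal O)$$

that the current solution violates, if there is one.

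*Step 3:* If nothing was added, the current $x$ is optimal; stop. Otherwise return to Step 1.

**Corollary 3.6.** *Under* (A1) *and* (A2), *Algorithm 1 solves* (2.1) *after adding at most $r(|\mathcal F|+|\mathcal O|)$ cuts. The master problem is a mixed-integer linear program, and each cut adds at most $s(n)$ integer variables to it.*

**Proof.** The master problem is a relaxation of (2.1). If feasible, it has an optimal solution, because $X$ is compact and the cuts define closed sets. No cut is added twice. If none is violated, then $\theta^j\ge\Phi(h^j-T^jx)$ for all $j$ by Theorem 3.4. Each cut can be written in the form (2.3). □

**Remark 3.7.** The bound $s(n)$ does not depend on the coefficients, the number of rows or the number of continuous variables. For the Chvátal price functions of [1] no such bound exists even in the pure integer case, since polygons have unbounded Chvátal rank [16, Chapter 23].

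## 4. Cutting plane techniques

All our lower bounds use one polytope. Let $n\ge3$. Put $\rho_j=2^j$ for $j\le n-2$ and $\rho_{n-1}=2^{n-2}$. These numbers are even, and $\sum_j1/\rho_j=1$. Introduce the coordinates

$$\zeta_j=2y_j+y_n+1\quad(j<n),\qquad\zeta_n=y_n.$$

Then $y$ is integral exactly when $\zeta$ is integral and $\zeta_j\equiv\zeta_n+1\pmod 2$ for all $j<n$. Let

$$M=\Big\{y\ \Big|\ \sum_{j<n}|\zeta_j|/\rho_j\le1,\ |\zeta_n|\le1\Big\}.$$

This prism is defined by $m=2^{n-1}+2$ inequalities, with slacks

$$1-\sum_{j<n}\sigma_j\zeta_j/\rho_j\quad(\sigma\in\{-1,1\}^{n-1}),\qquad1-\zeta_n,\qquad1+\zeta_n.$$

Translate $y$ by an integer vector so that $M\subseteq\mathbb R^n_+$, and write the vector of slacks as $s(y)=Ay-b$. The point $\bar y$ with $\zeta=0$ is the centre of symmetry of $M$, and $s(\bar y)=e$.

The hard second stage problem is

$$\Phi^*(d)=\min\{-\tau\mid Ay-\tau e\ge d,\ y\in\mathbb Z^n_+,\ \tau\in\mathbb R\}.\tag{4.1}$$

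It is feasible for every $d$. It satisfies (A2) with $\pi=e/m$, because the rows of $A$ come in opposite pairs.

Put $\delta=2^{3-n}$. For $0<\eta\le1$, let $K(\eta)$ be the convex hull of $M\times\{0\}$ and the point $(\bar y,\eta)$.

**Lemma 4.1.** (a) *The vertices of $M$ are integral and its interior contains no integer point. Hence $\Phi^*(b)=0$.*

(b) *There are integer points $y^1,\dots,y^m$ with $s_i(y^i)=0$ and $s_j(y^i)\ge\delta$ for $j\ne i$.*

(c) *If a linear inequality in $(y,\tau)$ holds on $K(\eta)$, then for all indices $i$ except at most one it holds at $(y^i,\tau)$ for every $0\le\tau\le\delta\eta/2$.*

**Proof.** (a) The vertices are $\zeta=(\pm\rho_je_j,\pm1)$, and they satisfy the parity condition. An interior integer point would have $\zeta_n=0$ and all other $\zeta_j$ odd. But then $\sum_j|\zeta_j|/\rho_j\ge1$.

(b) Take the points $\zeta=(\sigma,0)$ and $\zeta=(0,\pm1)$.

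(c) Write the inequality as $\ell(y)\ge\beta\tau$ with $\ell$ affine. Then $\ell\ge0$ on $M$ and $\ell(\bar y)\ge\beta\eta$. For $i\ne i'$, every slack of $(y^i+y^{i'})/2$ is at least $\delta/2$. So this midpoint equals $(\delta/2)\bar y+(1-\delta/2)y'$ for some $y'\in M$, and

$$\ell(y^i)+\ell(y^{i'})\ge\delta\,\ell(\bar y).$$

Therefore $\ell(y^i)\ge\delta\ell(\bar y)/2$ for all $i$ except at most one. For these $i$ we have $\ell(y^i)\ge\max\{0,\beta\delta\eta/2\}$. □

Let $P$ be a closed convex set in the space of integer and continuous variables. Choose any $k$ linear inequalities valid for $P$. A linear inequality that holds at all their mixed-integer solutions is called a *$k$-row cut* for $P$. A *round* intersects $P$ with all its $k$-row cuts.

**Theorem 4.2.** (a) *Every linear inequality valid for the mixed-integer points of a polyhedron with $n$ integer variables is a $2^n$-row cut.*

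(b) *Let $n\ge3$, $k\le2^{n-1}+1$ and $P^*=\{(y,\tau)\mid Ay-\tau e\ge b,\ y\ge0\}$. The inequality $\tau\le0$ holds at all mixed-integer points of $P^*$, but the point $(\bar y,(\delta/4)^t)$ survives $t$ rounds of $k$-row cuts.*

**Proof.** (a) Append the strict negation of the inequality and eliminate the continuous variables. The resulting system has no integer solution, so by Theorem 2.3(a) some $2^n$ or fewer of its inequalities have none. Each of them combines the negation with a single inequality valid for the polyhedron. These valid inequalities imply the given one at all mixed-integer points.

(b) We have $K(1)\subseteq P^*$. Suppose the current set contains $K(\eta)$, and choose $k<m$ valid inequalities. By Lemma 4.1(c), some point $(y^i,\delta\eta/2)$ satisfies all of them. So do the vertices of $M\times\{0\}$, which are integral. Every resulting cut therefore holds on $M\times\{0\}$ and at $(y^i,\delta\eta/2)$. The midpoint of that point and $(2\bar y-y^i,0)$ is $(\bar y,\delta\eta/4)$. Thus $K(\delta\eta/4)$ survives the round. □

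A corner polyhedron in the space of $(y,\tau)$ retains $n+1$ inequalities, and $n+1\le2^{n-1}+1$. Part (b) therefore covers intersection cuts from arbitrary lattice-free sets, and all Gomory–Johnson cuts read from any basis. This remains so when earlier cuts are used in later bases.

**Remark 4.3.** For $n=3$ the bound is exact. Disjunctive cuts from integral lattice-free polyhedra converge finitely on rational polyhedra [12]. In dimension three the maximal such polyhedra have at most six facets [17,18], and our $M$ is the parallelepiped among them. By Farkas' Lemma, a cut from a six-term disjunction needs only one valid inequality for each term. So six rows suffice and five do not.

## 5. Price functions built from restricted operations

An *operation of arity $k$* is a nondecreasing, subadditive, lower semicontinuous function $\psi:\mathbb R^k\to\mathbb R$ with $\psi(0)=0$. A *$k$-formula* of depth 0 is a linear function, with coefficients of any sign. If $f_1,\dots,f_k$ are $k$-formulas of depth at most $t$ and $\psi$ is an operation, then $\psi(f_1,\dots,f_k)$ is a $k$-formula of depth at most $t+1$.

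Every formula is subadditive and vanishes at 0. Gomory functions and nested mixed-integer rounding functions are 2-formulas. The operations may differ from one place to another, and they need not be piecewise linear or computable.

**Lemma 5.1.** *Let $\psi:\mathbb R^k\to\mathbb R$ be nondecreasing and subadditive with $\psi(0)=0$. Then $\psi(u)\ge-C\|u\|_\infty$ for some constant $C$. If $\psi$ is lower semicontinuous, it is the pointwise limit of a nondecreasing sequence of Lipschitz operations.*

**Proof.** It suffices to bound $\psi(-\varepsilon e)$ for $\varepsilon>0$. For $\varepsilon\le1$ we have $\psi(-e)\le\lfloor1/\varepsilon\rfloor\,\psi(-\varepsilon e)$. For $\varepsilon\ge1$ we have $0\le\psi(-\varepsilon e)+\lceil\varepsilon\rceil\psi(e)$. So $C=2\max\{\psi(e),-\psi(-e)\}$ will do.

For $N\ge C$ put $\psi_N(u)=\inf_v\{\psi(u-v)+N\|v\|_\infty\}$. This function is finite, Lipschitz, nondecreasing and subadditive, and it vanishes at 0. By lower semicontinuity, $\psi_N$ increases to $\psi$. □

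**Theorem 5.2.** *Let $n\ge3$ and $k\le2^{n-2}$. If a $k$-formula $F$ of depth $t$ satisfies $F\le\Phi^*$, then*

$$F(b)\le-4^{-(n-1)t}<0=\Phi^*(b).$$

*In particular, no $k$-formula is an optimal price function for* (4.1) *at $b$.*

**Proof.** Replace each operation $\psi$ in $F$ by the function $\psi_N$ of Lemma 5.1. The resulting formula $F_N$ is at most $F$. Also $F_N(b)\to F(b)$, by induction on the depth. Indeed, if $u^N$ increases to $u$, then for each fixed $N_0$,

$$\psi_{N_0}(u)\le\lim_N\psi_N(u^N)\le\psi(u).$$

We may therefore assume that all operations are Lipschitz.

*The inequality of a formula.* For a formula $f$ define, as in [19],

$$\bar f(v)=\sup_{\varepsilon>0}f(\varepsilon v)/\varepsilon .$$

This supremum is finite and equals the limit as $\varepsilon\downarrow0$. To see this, write any $\varepsilon_0>0$ as a multiple of $\varepsilon$ plus a remainder below $\varepsilon$, and use subadditivity and the Lipschitz bound. Let $A^j$ be the columns of $A$, and put

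$$L_f(y,s,\tau)=\sum_jf(A^j)y_j+\sum_i\bar f(-e_i)s_i+\bar f(-e)\tau-f(b),$$

$$\ell_f(y,\tau)=L_f(y,\,s(y)-\tau e,\,\tau).$$

For an integer point $y\in M$ we have $b=Ay-s(y)$, so subadditivity gives $\ell_f(y,0)\ge0$. By Lemma 4.1(a), this holds on all of $M$.

Now let $f=\psi(f_1,\dots,f_k)$. We claim that for $y\in\mathbb Z^n_+$, $s\ge0$ and $\tau\ge0$,

$$L_{f_j}(y,s,\tau)\ge0\ \text{ for all } j\quad\Longrightarrow\quad L_f(y,s,\tau)\ge0.\tag{5.1}$$

Here $s$ need not equal $s(y)-\tau e$. Write $\mathbf f=(f_1,\dots,f_k)$. For $\alpha\ge0$,

$$\psi(\alpha\bar{\mathbf f}(v))=\lim_{N\to\infty}\psi\big(N\mathbf f(\alpha v/N)\big)\le\lim_{N\to\infty}Nf(\alpha v/N)=\alpha\bar f(v).$$

The hypothesis of (5.1) says that

$$\mathbf f(b)\le\sum_j\mathbf f(A^j)y_j+\sum_i\bar{\mathbf f}(-e_i)s_i+\bar{\mathbf f}(-e)\tau .$$

Apply $\psi$, and use monotonicity, subadditivity and the preceding estimate. This proves (5.1).

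*The induction.* Put $\gamma=4^{1-n}$. We show that $\ell_f\ge0$ on $K(\gamma^t)$ for every $k$-formula $f$ of depth at most $t$. For linear $f$ the function $\ell_f$ is identically zero.

Suppose $f=\psi(f_1,\dots,f_k)$, where every $\ell_{f_j}$ is nonnegative on $K(\eta)$ with $\eta=\gamma^t$. Put $\tau=2\gamma\eta$. Since $m+1\le2^n$, we have

$$\tau\le\delta\eta/2,\qquad(m+1)\tau\le\delta.$$

Let $J$ be the set of indices $i$ with $\ell_{f_j}(y^i,\tau)\ge0$ for all $j$. Lemma 4.1(c) gives $|J|\ge m-k\ge k+2$. Hence the $k+1$ equations

$$\sum_iw_i=0,\qquad\sum_i\bar f_j(-e_i)w_i=0\quad(j=1,\dots,k)$$

have a nonzero solution $w\in\mathbb R^m$ supported on $J$. Scale it so that $\|w\|_\infty=m\tau$. Its entries sum to zero, so there are $i,i'\in J$ with $w_i\ge\tau$ and $w_{i'}\le-\tau$. Consider the two points

$$\big(y^i,\ s(y^i)-\tau e+w,\ \tau\big),\qquad\big(y^{i'},\ s(y^{i'})-\tau e-w,\ \tau\big).$$

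Both slack vectors are nonnegative. In the first, entry $i$ is $w_i-\tau\ge0$, and every other entry is at least $\delta-(m+1)\tau\ge0$. The second is treated in the same way.

By the choice of $w$ and $J$, every $L_{f_j}$ is nonnegative at both points. By (5.1), so is $L_f$. When the two points are averaged, $w$ cancels, and we obtain $\ell_f(y',\tau)\ge0$ for $y'=(y^i+y^{i'})/2\in M$. Averaging once more with $(2\bar y-y',0)$ gives $\ell_f(\bar y,\gamma\eta)\ge0$. This completes the induction.

*Conclusion.* From $F\le\Phi^*$ we get $F(A^j)\le0$, $\bar F(-e_i)\le0$ and $\bar F(-e)\le-1$. Since $\bar y\ge0$ and $s(\bar y)-\gamma^te\ge0$,

$$0\le\ell_F(\bar y,\gamma^t)\le-\gamma^t-F(b).\qquad\square$$

The gap is not confined to the point $b$. By subadditivity,

$$\Phi^*(d)-F(d)\ge\gamma^t-2\|d-b\|_\infty .$$

Consequently, finitely many such price functions strictly underestimate the expected recourse cost whenever $b$ lies in the support of $h-Tx$.

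The conditions imposed on operations are forced in any exact calculus, so Theorem 5.2 has the following consequence.

**Corollary 5.3.** *Let $\Psi$ be any set of functions $\psi:\mathbb R^{k_\psi}\to\mathbb R$. Suppose that, for every $m$, the class $\mathscr V^m$ is generated from the rational linear functions by the rules $(F_1,\dots,F_{k_\psi})\mapsto\psi(F_1,\dots,F_{k_\psi})$, $\psi\in\Psi$. Then the arities $k_\psi$ are unbounded.*

**Proof.** Let $\psi\in\Psi$ have arity $k$. Applying it to the coordinate functions shows that $\psi\in\mathscr V^k$. By Theorem 3.5, it is subadditive and lower semicontinuous, and $\psi(0)=0$.

The functions $F_j(u,v)=u_j+\max\{v_j,0\}$ belong to $\mathscr V^{2k}$, so $\psi(F_1,\dots,F_k)$ is subadditive. For $u\le u'$, apply this to

$$(u,0)=(u,u'-u)+(0,u-u').$$

The result is $\psi(u)\le\psi(u')$. Thus every $\psi\in\Psi$ is an operation. If the arities were bounded, then for large $n$ the function $\Phi^*$ would itself be a $2^{n-2}$-formula, contrary to Theorem 5.2. □

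One might still hope to use many arguments but only one level of round-ups in each root, in the spirit of [1]. This also fails, however deeply the roots are nested.

**Theorem 5.4.** *Let $n\ge3$. Suppose $F$ is built by rules* (ii)–(v) *from linear functions with nonnegative coefficients, and every circuit used in rule* (v) *has at most $n-2$ levels. If $F\le\Phi^*$, then $F(b)<\Phi^*(b)$.*

**Proof.** Every subformula $f$ is nondecreasing and subadditive. Hence

$$\ell_f(y)=\sum_jf(A^j)y_j-f(b)$$

is nonnegative at the vertices of $M$, and so on all of $M$. Call $f$ *tight* if $\ell_f(\bar y)=0$. In that case $\ell_f$ vanishes identically, and otherwise it is positive on the interior of $M$. Call $f$ *flat* if $f(-\varepsilon e)=0$ for all small $\varepsilon>0$.

We prove that every tight subformula is flat. This suffices: if $F(b)=0$, then $F(A^j)\le0$ makes $F$ tight, whereas $F(-\varepsilon e)\le-\varepsilon$.

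A tight nonnegative linear function is zero. The terms with positive weight in a tight sum are tight. If a maximum is tight, then so is an argument attaining it at $b$, and flatness of that argument makes the maximum flat. A round-up is always flat, by Lemma 5.1.

It remains to treat $f=R(\mathbf f)$, where $\mathbf f=(f_1,\dots,f_k)$ and $R$ is the root of $G$ in direction $a$. Suppose that $f$ is tight but not flat. For small $\varepsilon>0$ put

$$v=\mathbf f(-\varepsilon e)-f(-\varepsilon e)\,a .$$

By Lemma 5.1, $\lceil v\rceil\ge0$. Also $0\ge G(v)\ge\lambda\lceil v\rceil$ with $\lambda>0$, so $v\le0$. Since $f(-\varepsilon e)<0$, no $f_i$ with $a_i>0$ is flat. By induction, none of these $f_i$ is tight.

Let $E_L$ be the set of points with $\zeta_n=0$, exactly $L$ of the other $\zeta_j$ equal to 0, and the rest equal to $\pm1$. The finite set $E_1$ lies in the interior of $M$. Further, $E_{L+1}\subseteq\operatorname{conv}E_L$ and $E_{n-1}=\{\bar y\}$. For $\alpha>0$ put

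$$u^j=\mathbf f(A^j)-f(A^j)\,a,\qquad u^0=\mathbf f(b)-(f(b)-\alpha)\,a .$$

By the definition of a root, $G(u^j)\le0<G(u^0)$. Since $f$ is tight, coordinate $i$ of $\sum_ju^jy_j-u^0$ equals $\ell_{f_i}(y)-\alpha a_i$. For small $\alpha$ we therefore have

$$\sum_ju^jy_j\ge u^0\qquad\text{on }E_1.\tag{5.2}$$

We now use the half-integer argument of [20]. We claim that each round-up $H$ of level $L$ in $G$ satisfies

$$\sum_jH(u^j)y_j\ge H(u^0)\qquad\text{on }E_{L+1}.$$

Write $H=\lceil\varphi\rceil$ and $\omega_j=H(u^j)\in\mathbb Z$. By (5.2) or by induction, and since $y\ge0$, we have $\omega y\ge\varphi(u^0)$ on $E_L$ and hence on $E_{L+1}$. Let $y\in E_{L+1}$. If $\omega y$ is an integer, the claim follows. Otherwise some half-integral coordinate $y_j$ has an odd coefficient $\omega_j$. Moving that coordinate by $1/2$ in the appropriate direction gives a point $y'\in E_L$ with $\omega y'$ integral and $\omega y>\omega y'\ge H(u^0)$. This proves the claim.

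As $G$ has at most $n-2$ levels, all these inequalities hold at $\bar y$. Combining them gives

$$0\ge\sum_jG(u^j)\bar y_j\ge G(u^0)>0,$$

a contradiction. □

## 6. Concluding remarks

For pure integer recourse, operations with two arguments generate optimal price functions in every dimension. A single continuous variable raises the required number of arguments to order $2^n$. Roots of Chvátal inequalities attain this order, and together with the Gomory rules they generate exactly the finite value functions in premultiplied form.

Some gaps remain. The required arity is determined only within a factor of four, and the number of rows for cutting planes within a factor of two. The number of levels lies between $n-1$ and $t(n)+1$, and the lower bound is proved only for formulas with nonnegative linear parts. Finally, Algorithm 1 is a finiteness result and we make no claim about its efficiency: the list in Theorem 3.4 can be very long, and $s(n)$ grows rapidly. Theorem 5.2 shows that a method confined to operations of small arity must, on some problems, settle for an approximation.
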